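\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\chiv}{\chi_{\mathrm{vec}}}
\newcommand{\thG}{\vartheta(\overline{G})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title[Vector Colorings of Degenerate Graphs]{Vector Colorings of Degenerate Graphs \\ and Their Sharp Dependence on Odd Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Banks, Kleinberg and Moore bounded the Lov\'asz function $\thG$ of a regular graph of girth $2m$ in terms of the extreme root of an orthogonal polynomial of degree $m$. We prove the analogous bound for $d$-degenerate graphs, and construct examples showing that it is sharp for every $m$ when only odd cycles are forbidden. For all $d\ge5$ and $m\ge2$, the supremum of the vector chromatic number over $d$-degenerate graphs with no odd cycle shorter than $2m$ is $1+\sqrt d/\cos\frac{\pi}{m+1}-O(m^{-3})$, with an absolute implied constant. The same formula holds for $\thG$ if short closed walks are required to be balanced in a degeneracy orientation. Our examples are irregular and contain $4$-cycles. When all short cycles are forbidden, we show that both suprema tend to exactly $1+\sqrt d$ as the girth grows.
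\end{abstract}

\maketitle

\section{Introduction}

A graph with no short odd cycles looks bipartite from each of its vertices, and yet it may need many colors. How many of these colors can a semidefinite program prove to be necessary? And how does the answer change each time we forbid one more cycle length?

The standard certificate is geometric. A $k$-coloring of $G$ places its vertices at the corners of a simplex, giving unit vectors with inner product $-1/(k-1)$ across every edge. Let $\rho$ be the largest number for which there are unit vectors with $\ip{x_u}{x_v}=-\rho$ on every edge. Then $1+1/\rho$ is the Lov\'asz function $\thG$. If we ask only that $\ip{x_u}{x_v}\le-\rho$, we obtain the \emph{vector chromatic number} $\chiv(G)$, and $\chiv(G)\le\thG\le\chi(G)$~\cite{KMS}.

Banks, Kleinberg and Moore~\cite{BKM} showed that degree-two sum-of-squares refutes $k$-colorability exactly when $\thG>k$. Their analysis of random regular graphs rests on a deterministic bound: if $G$ is $\Delta$-regular with girth at least $2m$, then
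\begin{equation}\label{eq:bkm}
\thG\le 1+\frac{\Delta}{\lambda_m}\,.
\end{equation}
Here $\lambda_m$ is the largest root of the non-backtracking polynomial $p_m$, defined by $p_1=z$, $p_2=z^2-\Delta$ and $p_{t+1}=zp_t-(\Delta-1)p_{t-1}$ for $t\ge2$.

As $m$ grows, $\lambda_m$ increases to $2\sqrt{\Delta-1}$, and Friedman's theorem~\cite{Fri} shows that the limiting bound is optimal. For fixed $m$ and large $\Delta$, however, $\lambda_m\sim2\sqrt\Delta\cos\frac{\pi}{m+1}$, and random regular graphs give no reason to believe that the cosine is needed. It could be an artifact of building each vector from a ball of radius $m-1$. To show otherwise, one must find graphs on which no global choice of vectors does appreciably better than this local one.

For $m=2$ algebra supplies such graphs. The distance-regular graphs of de Caen, Mathon and Moorhouse~\cite{CMM} are triangle-free with least eigenvalue $-1-\sqrt{\Delta+1}$. They therefore have $\thG\ge\sqrt{\Delta+1}$, while~\eqref{eq:bkm} gives $1+\sqrt\Delta$. We know of no such examples for larger $m$. In this paper we pose the question for sparse graphs that need not be regular, forbid only odd cycles, and answer it for every $m$.

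\textbf{Main results.} A graph is \emph{$d$-degenerate} if it has an acyclic orientation with all out-degrees at most $d$. A walk in an oriented graph may cross arcs in either direction, and we call it \emph{balanced} if it takes equally many steps forward and backward. We say that a graph is \emph{$(d,m)$-balanced} if it has an acyclic orientation with out-degrees at most $d$ in which every closed walk of length less than $2m$ is balanced. Since closed walks in a forest are balanced and odd walks are not, for $d$-degenerate graphs we have
\[
\text{girth at least $2m$}\ \Longrightarrow\ \text{$(d,m)$-balanced}\ \Longrightarrow\ \text{no odd cycle shorter than $2m$}\,.
\]
For real $t\ge2$, write
\[
\kappa_d(t)=1+\frac{\sqrt d}{\cos\frac{\pi}{t+1}}\,.
\]

\begin{theorem}\label{thm:main}
Let $m\ge2$ and $d\ge1$ be integers.
\begin{enumerate}
\item[(a)] If $G$ is $d$-degenerate and has no odd cycle shorter than $2m$, then $\chiv(G)\le\kappa_d(m)$. If $G$ is $(d,m)$-balanced, then also $\thG\le\kappa_d(m)$.
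\item[(b)] If $d\ge5$, there is a $(d,m)$-balanced graph $G$ with
\[
\thG\ge\chiv(G)>\kappa_d\Big(m+\frac{2}{\sqrt d-2}\Big)\,.
\]
\end{enumerate}
\end{theorem}

Part (b) is our main contribution. We have $|\kappa_d'(t)|\le4\pi^2\sqrt d/(t+1)^3$, and $2\sqrt d/(\sqrt d-2)<19$ for $d\ge5$. Thus the two bounds differ by $O(m^{-3})$, uniformly in $d$.

For fixed $m$, this determines the extremal value to within an additive constant. For triangle-free graphs it is $2\sqrt d+O(1)$, for both $\chiv$ and $\vartheta$. Forbidding $5$-cycles as well lowers the extremal value of $\chiv$ to $\sqrt{2d}+O(1)$, and forbidding $7$-cycles lowers it again to $(\sqrt5-1)\sqrt d+O(1)$. For fixed $d\ge5$, the theorem shows that the correction of order $1/m^2$ is real and gives its coefficient. For $d\ge16$, every additional forbidden odd length strictly lowers the supremum of $\chiv$.

If we forbid short even cycles too, we can still identify the limit.

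\begin{theorem}\label{thm:girth}
For every $d\ge1$, every $\gamma$ and every $\eta>0$, there is a $d$-degenerate graph of girth at least $\gamma$ with $\chiv(G)\ge1+\sqrt d-\eta$. Consequently the suprema of $\chiv(G)$ and $\thG$ over $d$-degenerate graphs of girth at least $\gamma$ both tend to $1+\sqrt d$ as $\gamma\to\infty$.
\end{theorem}

Hence if $d<(k-1)^2$, degree-two sum-of-squares cannot refute the $k$-colorability of any $d$-degenerate graph of sufficiently large girth. If $d>(k-1)^2$, it succeeds on some $d$-degenerate graphs of arbitrarily large girth. The dividing line coincides numerically with the Kesten-Stigum threshold for coloring, whereas the critical degree in~\cite{BKM} is about four times larger. Theorem~\ref{thm:girth} also shows that the degree in~\eqref{eq:bkm} cannot be replaced by the maximum average degree. Our graphs have maximum average degree below $2d$, and setting $\Delta=2d$ would predict roughly $\sqrt{d/2}$.

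Finally, we record that odd girth is a natural hypothesis for~\eqref{eq:bkm} itself.

\begin{theorem}\label{thm:degree}
Let $m\ge2$ and $\Delta\ge2$. The bound~\eqref{eq:bkm} holds for every graph with maximum degree at most $\Delta$ and no odd cycle shorter than $2m$.
\end{theorem}

The graphs of Theorem~\ref{thm:main}(b) have very large maximum degree and contain $4$-cycles. In particular, we do not settle whether~\eqref{eq:bkm} is asymptotically sharp for regular graphs when $m\ge3$.

\textbf{Related work.} Banks and Trevisan~\cite{BT} extended the girth bound to $\chiv$ of irregular graphs, replacing $\Delta-1$ by the spectral radius of the non-backtracking matrix. That quantity is not bounded in terms of the degeneracy. Their vectors, like ours, have coordinates that are signed square roots of probabilities, an idea of Srivastava and Trevisan~\cite{ST}. For $m=2$, the vectors we use for Theorem~\ref{thm:main}(a) are essentially those with which Carlson et al.~\cite{CKL} found large cuts in degenerate graphs. For the least eigenvalue of a regular graph, it is known that large odd girth can replace large girth asymptotically; see~\cite{Cio}.

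The effect of odd cycles on $\vartheta$ has mostly been studied in terms of the number of vertices. Alon and Kahale~\cite{AK} found the order of magnitude for each fixed odd girth, and Balla, Letzter and Sudakov~\cite{BLS} treated a single forbidden cycle. Janzer and Yip~\cite{JY} used Chebyshev polynomials to improve the upper bound when the odd girth is large. In that setting the constructions match up to a factor depending on the cycle length.

For degenerate graphs, the chromatic number can equal $d+1$ at any girth~\cite{KN}. Allen, Dhawan and Noel~\cite{ADN} recently showed that the fractional chromatic number can be $(1-o(1))d/\log d$ at any girth, and Brada\v{c} et al.~\cite{BFS} used a Zykov-type construction for graphs without larger cliques. Lower bounds on these parameters do not give lower bounds on the smaller quantity $\chiv$. Our construction combines two classical ideas. One is gluing copies of a graph along a sparse hypergraph, as in the constructions of Tutte and of Ne\v{s}et\v{r}il and R\"odl~\cite{KN,NR}. The other is the mechanism that gives shift graphs their large odd girth~\cite{EH}.

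\section{Orientations, Weights, and Vector Colorings}

We call $v$ a \emph{parent} of $u$ if $u\to v$ is an arc. All vectors lie in a real Euclidean space of arbitrary finite dimension.

\subsection{The upper bound}

We begin with the easier half of Theorem~\ref{thm:main}. In a $d$-ary tree we would give each vertex one coordinate for each of its $d^j$ ancestors at depth $j$. In general there may be fewer ancestors, so we make up the shortfall with new coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix an orientation with out-degrees at most $d$. In the balanced case, use one that witnesses this property. For $0\le j<m$ we give each vertex $u$ a set $S_j(u)$ of exactly $d^j$ tokens. The set $S_0(u)$ is a single new token. The set $S_{j+1}(u)$ is the union of the sets $S_j(v)$ over the parents $v$ of $u$, padded with new tokens to size $d^{j+1}$.

If a token $t$ was created in $S_\ell(b)$ and lies in $S_j(u)$, there is a directed path of length $j-\ell$ from $u$ to $b$. Joining two such paths gives a closed walk of length less than $2m$, which must be even. Therefore
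\begin{equation}\label{eq:parity}
\begin{aligned}
t\in S_i(u)\cap S_j(u)\ &\Longrightarrow\ i\equiv j \pmod 2\,,\\
u\to v \text{ and } t\in S_i(u)\cap S_j(v)\ &\Longrightarrow\ i\equiv j+1 \pmod 2\,.
\end{aligned}
\end{equation}
In the balanced case both congruences are equalities.

Let $c_j=\sqrt{2/(m+1)}\,\sin\frac{(j+1)\pi}{m+1}$ for $0\le j<m$. This is the top eigenvector of the path on $m$ vertices, so $\sum_jc_j^2=1$ and $\sum_{j\le m-2}c_jc_{j+1}=\cos\frac{\pi}{m+1}$. Define unit vectors indexed by tokens,
\[
x_u(t)=\pm\Big(\sum_{j:\,t\in S_j(u)}c_j^2\,d^{-j}\Big)^{1/2},
\]
where the sign is $(-1)^j$ for any $j$ in the sum. By~\eqref{eq:parity} the sign is well defined, and $x_u(t)x_v(t)\le0$ whenever $u\to v$. Since $S_j(v)\subseteq S_{j+1}(u)$, the Cauchy-Schwarz inequality gives
\[
-x_u(t)\,x_v(t)\ge\sum_{j\le m-2:\,t\in S_j(v)}c_jc_{j+1}\,d^{-j-1/2}\,.
\]
In the balanced case this is an equality, because a token then occurs at most once at each vertex, and a token of $S_{m-1}(v)$ does not occur at $u$. Summing over $t$ yields $\ip{x_u}{x_v}\le-d^{-1/2}\cos\frac{\pi}{m+1}$, again with equality in the balanced case.
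\end{proof}

\subsection{A weighted base graph}

Both of our lower bounds start from a degenerate graph that is full of cliques. We weight it so that a random vertex and its random parent have nearly the same distribution.

\begin{lemma}\label{lem:base}
For all $d\ge1$ and $\eps>0$ there is a digraph $B$ on $\{1,\ldots,n\}$, with out-degrees at most $d$ and $u>v$ for every arc $u\to v$, and a distribution $\mu$ on its vertices of out-degree exactly $d$, with the following properties. If $u\sim\mu$ and $v$ is a uniformly random parent of $u$, then
\begin{align}
|\E\, g(u)-\E\, g(v)|&\le\eps &&\text{for all $g$ with values in $[0,1]$,}\label{eq:stationary}\\
\E\,\ip{f(u)}{f(v)}&\ge-\tfrac1d\,\E\,\|f(u)\|^2-\eps &&\text{for all $f$ with values in the unit ball.}\label{eq:hoffman}
\end{align}
\end{lemma}

\begin{proof}
Start with a transitively oriented clique $Q_\emptyset$ on $d$ vertices. For each word $\sigma$ over $[d]$ of length less than $T$, in order of length, add a vertex $u_\sigma$ whose parents are the members of $Q_\sigma$. Let $Q_{\sigma i}$ be the list $Q_\sigma$ with its $i$th member replaced by $u_\sigma$.

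To sample $(u,v)$, choose a uniform length in $\{0,\ldots,T-1\}$, a uniform word $\sigma$ of that length, and a uniform $i\in[d]$. Let $u=u_\sigma$, and let $v$ be the $i$th member of $Q_\sigma$. For any function $\Phi$ on lists, the sum over lengths telescopes, so
\[
\big|\E\,[\Phi(Q_{\sigma i})-\Phi(Q_\sigma)]\big|\le2\|\Phi\|_\infty/T\,.
\]
Taking $\Phi(Q)=\sum_{w\in Q}g(w)$ gives~\eqref{eq:stationary} with error $O_d(1/T)$.

Next take $\Phi(Q)=\|\sum_{w\in Q}f(w)\|^2$. Write $S=\sum_{w\in Q_\sigma}f(w)$, $A=\E\|f(u)\|^2$ and $P=\E\ip{f(u)}{f(v)}$. Expanding $\|S-f(v)+f(u)\|^2-\|S\|^2$, and applying the first part to $g=\|f\|^2$, we find
\[
2A+2(d-1)P-\tfrac2d\,\E\|S\|^2=O_d(1/T)\,.
\]
It follows that
\[
0\le\E\|f(u)+S\|^2=A+2dP+\E\|S\|^2=(d+1)(A+dP)+O_d(1/T)\,.
\]
Taking $T$ large proves both claims.
\end{proof}

\subsection{Sampling and graphs of large girth}

We will need a linear number of samples to control all vector colorings at once. The tool is Grothendieck's inequality, used as in Gu\'edon and Vershynin~\cite{GV}. It states that for any real matrix $R$, the maximum of $|\sum R_{pq}\ip{f(p)}{g(q)}|$ over vectors in the unit ball is at most twice the maximum over signs $f(p),g(q)=\pm1$~\cite{Kri}.

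\begin{lemma}\label{lem:sample}
Let $(p,q)$ be a random element of $F\times F'$, where $|F|,|F'|\le K$. Let $(p_i,q_i)$ be $M\ge16K/\eps^2$ independent copies of it. With probability at least $1-2e^{-K/2}$, all functions $f$ on $F$ and $g$ on $F'$ with values in the unit ball satisfy
\[
\Big|\frac1M\sum_i\ip{f(p_i)}{g(q_i)}-\E\ip{f(p)}{g(q)}\Big|\le\eps\,.
\]
\end{lemma}

\begin{proof}
For fixed sign functions, Hoeffding's inequality bounds the probability of an error above $\eps/2$ by $2e^{-M\eps^2/8}\le2e^{-2K}$. Take a union bound over the at most $4^K$ pairs of sign functions, and apply Grothendieck's inequality.
\end{proof}

Theorem~\ref{thm:girth} now follows by replacing the vertices of $B$ with rapidly growing layers, in the manner of Pyber, R\"odl and Szemer\'edi~\cite{PRS}.

\begin{proof}[Proof of Theorem~\ref{thm:girth}]
Fix a small $\eps$, take $B$ from Lemma~\ref{lem:base}, let $C=\lceil16/\eps^2\rceil$, and let $N\to\infty$. Replace each vertex $v$ by a set $F_v$ of size $C^vN$. For each arc $u\to v$, give each $a\in F_u$ an independent uniform parent $p_v(a)\in F_v$.

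With high probability, the conclusion of Lemma~\ref{lem:sample} holds for the samples $(p_v(a),p_w(a))_{a\in F_u}$, for every $u$ and all parents $v,w$ of $u$, including $v=w$. There are $O(N^\ell)$ possible cycles of length $\ell$, each present with probability at most $N^{-\ell}$. So in some outcome the sampling estimates hold and there are only $O(1)$ cycles shorter than $\gamma$. Delete one edge from each of them.

Suppose unit vectors have inner product at most $-\rho$ on the remaining edges. Write their restriction to $F_v$ as $x_v^0+x_v^1$, where $x_v^0$ is the mean. Let $\beta_v^j$ be the mean of $\|x_v^j\|^2$ over $F_v$, and put $\alpha_j=(\E_{u\sim\mu}\beta_u^j)^{1/2}$, so that $\alpha_0^2+\alpha_1^2=1$. Let $\zeta_u(a)=\frac1d\sum_{u\to v}x_v^1(p_v(a))$. Since $\|x_v^1\|\le2$ pointwise, the sampling estimates give
\[
\E_a\|\zeta_u(a)\|^2\le\frac1{d^2}\sum_{u\to v}\beta_v^1+4\eps
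\qquad\text{and}\qquad
\|\E_a\zeta_u(a)\|\le2\eps\,,
\]
where for the second we take $g$ constant. Now average the edge constraints over $u\sim\mu$, $a\in F_u$ and the parents of $a$. By~\eqref{eq:stationary}, \eqref{eq:hoffman} and Cauchy-Schwarz,
\[
-\rho+O(1/N)\ge\E\ip{x_u^0}{x_v^0}+\E\ip{x_u^0}{\zeta_u}+\E\ip{x_u^1}{\zeta_u}\ge-\frac{\alpha_0^2}{d}-\frac{\alpha_1^2}{\sqrt d}-O(\sqrt\eps)\,.
\]
Thus $\rho\le1/\sqrt d+O(\sqrt\eps)$ for large $N$, which proves the first claim. The second follows from Theorem~\ref{thm:main}(a).
\end{proof}

\section{Constructing Extremal Graphs with Shift Registers}

We now prove Theorem~\ref{thm:main}(b). In the last proof, the fluctuating part $x^1$ of a coloring could be correlated with itself across an edge, which produced the term $\alpha_1^2/\sqrt d$. We will instead split the fluctuation into $m-1$ parts, each of which can be correlated only with the adjacent ones. To arrange this, we make each vertex a word, and obtain its parents by shifting that word and discarding its last letter. Throughout, $r=m-1$ and $0<\eps<1$.

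\subsection{Words and embeddings}

For a word $y$ of length $r$, let $y|_j$ be its prefix of length $j$. Let $\delta(y,y')$ be $r$ minus the length of the longest common prefix of $y$ and $y'$. This is a metric with values in $\{0,\ldots,r\}$.

Let $Y$ be a finite set of words of length $r$, over any alphabet. A \emph{random relabeling} $\iota:Y\to[N]^r$ chooses an independent uniform letter $\xi(w)\in[N]$ for each nonempty prefix $w$ occurring in $Y$, and sets
\[
\iota y=\big(\xi(y|_1),\ldots,\xi(y|_r)\big)\,.
\]
The next lemma gives a list of embeddings that is long enough to imitate a random relabeling, but sparse enough that it creates no shortcuts. Its proof is a deletion argument, which we give in Appendix~\ref{app:embed}.

\begin{lemma}\label{lem:embed}
For every such $Y$ there are $N\ge1/\eps$ and a list of $M\ge N^r/\eps$ isometric embeddings $\iota_1,\ldots,\iota_M:Y\to[N]^r$ with the following properties.
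\begin{enumerate}
\item[(a)] For all $y,y'\in Y$ and all $f,g$ from $[N]^r$ to the unit ball, the average of $\ip{f(\iota_iy)}{g(\iota_iy')}$ over $i\in[M]$ is within $\eps$ of its expectation under a random relabeling.
\item[(b)] For any $q\le r$ distinct indices $i_1,\ldots,i_q$ and any $y_1,y_1',\ldots,y_q,y_q'\in Y$, with subscripts read mod $q$,
\[
\sum_{t=1}^q\delta\big(\iota_{i_t}y_t',\,\iota_{i_{t+1}}y_{t+1}\big)\ge\max_t\,\delta(y_t,y_t')\,.
\]
\end{enumerate}
\end{lemma}

\subsection{The construction}

Take $B$ and $\mu$ from Lemma~\ref{lem:base}. We build digraphs $H_{n+1},H_n,\ldots,H_1$, where $H_{n+1}$ is empty. The vertices of $H_v$ are partitioned into \emph{fibers}. Each fiber has a \emph{level} $u\ge v$, and is a copy of a set of words $F_u=[N_u]^r$. We obtain $H_v$ from $H_{v+1}$ in two steps.

\emph{Shift.} For each fiber $\phi$ of $H_{v+1}$ whose level $u$ satisfies $u\to v$ in $B$, and each vertex $a=(a_1,\ldots,a_r)$ of $\phi$, add an arc
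\[
a\ \longrightarrow\ (\phi,a_1,\ldots,a_{r-1})\,.
\]
The head is a word of length $r$ whose first letter is the name of the fiber. Let $Y_v$ be the set of these words, which may be empty. Let $H_{v+1}^+$ be the resulting digraph, with $Y_v$ as one additional fiber.

\emph{Glue.} Apply Lemma~\ref{lem:embed} to $Y_v$, obtaining $N_v$ and embeddings $\iota_{v,i}:Y_v\to F_v$ for $i\in[M_v]$. Let $H_v$ consist of one fiber $F_v$ of level $v$ and $M_v$ copies of $H_{v+1}^+$, where each $y\in Y_v$ in the $i$th copy is identified with $\iota_{v,i}\,y$. The copies are otherwise disjoint.

Our graph is $G=H_1$. A vertex of level $u$ has exactly one parent of level $v$ for each arc $u\to v$ of $B$, and no other parents. So the orientation is acyclic, with out-degrees at most $d$. A fiber of level $u$ in $H_v$ is specified by the copy entered at each gluing, and we name it $(u;i_v,\ldots,i_{u-1})$.

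\subsection{Short closed walks are balanced}

Two vertices at distance $\delta$ in a fiber may acquire a common ancestor $\delta$ generations later. Our induction has to anticipate the resulting walk of length $2\delta$.

A \emph{tour} is a closed sequence of moves of two kinds. A \emph{step} crosses an arc in either direction and costs $1$. A \emph{jump} goes between words $a,a'$ of the same fiber and costs $2\delta(a,a')$. A sequence of moves is balanced if it has equally many forward and backward steps. Call a digraph with fibers \emph{sound} if every tour of cost at most $2r+1$ is balanced. Since $2r+1=2m-1$, the following lemma shows that $G$ is $(d,m)$-balanced.

\begin{lemma}
Every $H_v$ is sound.
\end{lemma}

\begin{proof}
The empty digraph is sound. Suppose $H_{v+1}$ is sound, and consider a tour of $H_{v+1}^+$ with cost at most $2r+1$ and at least one step. Each of its visits to $Y_v$ consists of a forward step from some $a$ to $y$, some jumps from $y$ to $y'$, and a backward step to some $a'$. This costs at least $2+2\delta(y,y')$, so $\delta(y,y')<r$. Thus $y$ and $y'$ have the same first letter. It follows that $a$ and $a'$ lie in the same fiber, and that $\delta(a,a')\le\delta(y,y')+1$. Replacing the visit by a jump from $a$ to $a'$ does not increase the cost, and removes one step in each direction. Doing this for every visit gives a tour of $H_{v+1}$. Hence $H_{v+1}^+$ is sound.

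Now suppose $H_v$ has an unbalanced tour of cost at most $2r+1$. It must meet $F_v$, since otherwise it stays in one copy of $H_{v+1}$. After merging consecutive jumps in $F_v$, we can write it as
\[
P_1J_1P_2J_2\cdots P_qJ_q\,.
\]
Here $P_t$ is a sequence of moves within copy $i_t$ of $H_{v+1}^+$. It leads from $\iota_{v,i_t}y_t$ to $\iota_{v,i_t}y_t'$ for some $y_t,y_t'\in Y_v$, and contains at least two steps. Each $J_t$ is a jump in $F_v$, possibly of cost zero. In particular $q\le r$. Choose the tour and its decomposition so that $q$ is as small as possible.

Suppose first that the $i_t$ are distinct. By Lemma~\ref{lem:embed}(b), the jumps $J_1,\ldots,J_q$ together cost at least $2\delta(y_t,y_t')$, for each $t$. So closing up $P_t$ with a single jump gives a tour of $H_{v+1}^+$ of cost at most $2r+1$. Every $P_t$ is therefore balanced, a contradiction.

Otherwise choose $s<t$ with $i_s=i_t$ and $t-s$ minimal, so that $i_s,\ldots,i_{t-1}$ are distinct. Apply Lemma~\ref{lem:embed}(b) to these indices, using the pair $(y_t,y_s')$ for $i_s$ and the pairs $(y_j,y_j')$ for $s<j<t$. It shows that $J_s,\ldots,J_{t-1}$ together cost at least $2\delta(y_t,y_s')$, and also at least $2\delta(y_j,y_j')$ for each $s<j<t$. The second bound implies, as before, that each such $P_j$ is balanced. The first lets us replace $J_sP_{s+1}\cdots J_{t-1}$ by one jump within copy $i_s$, at no extra cost. The tour is still unbalanced, and $P_s$ and $P_t$ now belong to a single piece. This contradicts the minimality of $q$.
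\end{proof}

\subsection{Bounding the inner products}

Suppose we are given unit vectors on the vertices of $G$, with inner product at most $-\rho$ on every edge. Choose independent uniform indices $i_v\in[M_v]$ for $v=1,\ldots,n$. They select one fiber $(v;i_1,\ldots,i_{v-1})$ of $G$ at each level $v$. Let $x_v$ be the restriction of the vectors to this fiber. It is a random function on $F_v$, determined by $i_1,\ldots,i_{v-1}$.

We decompose it by revealing the letters of a uniform word $a\in F_v$ one at a time:
\[
x_v=\sum_{j=0}^rx_v^j\,,\qquad x_v^0=\E_a\,x_v(a)\,,\qquad
x_v^j(a)=\E_a[x_v\mid a|_j]-\E_a[x_v\mid a|_{j-1}]\quad(j\ge1)\,.
\]
These parts are orthogonal, and each has norm at most $2$ pointwise. Put $\beta_v^j=\E\|x_v^j(a)\|^2$, where we average over both $a$ and the indices. Let $\alpha_j=(\E_{u\sim\mu}\beta_u^j)^{1/2}$, so that $\sum_{j=0}^r\alpha_j^2=1$.

Fix $j\ge1$, words $y,y'\in Y_v$, and the indices $i_1,\ldots,i_{v-1}$. Lemma~\ref{lem:embed}(a) gives, up to an error of at most $4\eps$,
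\begin{equation}\label{eq:orth}
\E_{i_v}\ip{x_v^j(\iota_{v,i_v}y)}{x_v^j(\iota_{v,i_v}y')}\approx
\begin{cases}\E_a\|x_v^j(a)\|^2&\text{if } y|_j=y'|_j\,,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Indeed, this is exact for a random relabeling. In the first case the two images share their first $j$ letters, which are uniform. In the second, $\xi(y|_j)$ is independent of all the other letters involved, and $x_v^j$ has mean zero in its $j$th letter.

Now let $u\to v$ be an arc of $B$, and let $a\in F_u$ be a uniform vertex of the selected fiber of level $u$. Its parent of level $v$ is the vertex $\iota_{v,i_v}\,y_{uv}(a)$ of the selected fiber of level $v$, where
\[
y_{uv}(a)=\big((u;i_{v+1},\ldots,i_{u-1}),\,a_1,\ldots,a_{r-1}\big)\,.
\]
Write $z_{uv}^j(a)=x_v^j(\iota_{v,i_v}\,y_{uv}(a))$ for the $j$th part of the parent's vector. Because of the shift, for $j\ge1$ it depends on $a$ only through $a|_{j-1}$.

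\begin{lemma}\label{lem:parts}
Let $1\le j\le r$, and let $v$ be a parent of $u$ in $B$.
\begin{enumerate}
\item[(i)] $\E\|z_{uv}^j\|^2\le\beta_v^j+4\eps$.
\item[(ii)] If $j\ge2$ and $\bar z_{uv}^j$ is the average of $z_{uv}^j$ over the letter $a_{j-1}$, then $\E\|\bar z_{uv}^j\|^2\le8\eps$.
\item[(iii)] If $w\ne v$ is another parent of $u$, then $|\E\ip{z_{uv}^j}{z_{uw}^j}|\le8\sqrt\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Neither $x_v$ nor $y_{uv}(a)$ depends on $i_v$, so (i) follows from~\eqref{eq:orth}.

For (ii), we have $\E\|\bar z_{uv}^j\|^2=\E\ip{z_{uv}^j(a)}{z_{uv}^j(a')}$, where $a'$ is $a$ with its $(j-1)$st letter resampled. With probability $1/N_u\le\eps$ the letter is unchanged, and the inner product is at most $4$. Otherwise $y_{uv}(a)$ and $y_{uv}(a')$ differ in their $j$th letter, and~\eqref{eq:orth} bounds the expectation by $4\eps$.

For (iii) we may assume $w<v$. The difficulty is that $x_v$ depends on $i_w$, so the coloring can adapt to the embedding at level $w$. However, a typical vertex of $F_v$ is used by many values of $i_v$, and it cannot adapt to all of them.

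Condition on $a$ and on every index except $i_v$ and $i_w$. This fixes the function $x_w$ and the word $y=y_{uv}(a)$. Let $y^{(i)}$ be the value of $y_{uw}(a)$ when $i_v=i$. Since $w<v<u$, these words have distinct first letters. For $p\in F_v$, let
\[
I_p=\{i\in[M_v]:\iota_{v,i}\,y=p\}\qquad\text{and}\qquad Z_p=\sum_{i\in I_p}x_w^j\big(\iota_{w,i_w}y^{(i)}\big)\,.
\]
As $x_v$ does not depend on $i_v$, the conditional expectation we want is $M_v^{-1}\sum_p\E_{i_w}\ip{x_v^j(p)}{Z_p}$. By~\eqref{eq:orth} at level $w$, we have $\E_{i_w}\|Z_p\|^2\le4|I_p|+4\eps|I_p|^2$. Since $\|x_v^j(p)\|\le2$ and $\sum_p|I_p|=M_v$, the conditional expectation has absolute value at most
\[
\frac4{M_v}\sum_p\Big(\sqrt{|I_p|}+\sqrt\eps\,|I_p|\Big)\le4\sqrt{|F_v|/M_v}+4\sqrt\eps\le8\sqrt\eps\,.\qedhere
\]
\end{proof}

From here on $u\sim\mu$ is also random, and implied constants depend only on $m$. Let $\zeta_u^j=\frac1d\sum_{u\to v}z_{uv}^j$. Averaging the edge constraints gives
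\begin{equation}\label{eq:avg}
-\rho\ge\sum_{j=0}^r\E\ip{x_u(a)}{\zeta_u^j(a)}\,.
\end{equation}
For $j\ge1$, parts (i) and (iii) of Lemma~\ref{lem:parts} together with~\eqref{eq:stationary} give
\[
\E\|\zeta_u^j\|^2\le\alpha_j^2/d+O(\sqrt\eps)\,.
\]

We bound the terms of~\eqref{eq:avg} in turn. The term $j=0$ is $\E\ip{x_u^0}{x_v^0}$, where $v$ is a uniform parent of $u$. Applying~\eqref{eq:hoffman} for each choice of the indices shows that it is at least $-\alpha_0^2/d-\eps$. Since $\zeta_u^1$ does not depend on $a$, the term $j=1$ equals $\E\ip{x_u^0}{\zeta_u^1}$. For $j\ge2$, the vector $\zeta_u^j$ depends on $a$ only through $a|_{j-1}$, so
\[
\E\ip{x_u}{\zeta_u^j}=\E\ip{x_u^{j-1}}{\zeta_u^j}+\E\Big\langle\E_a[x_u\mid a|_{j-2}],\ \frac1d\sum_{u\to v}\bar z_{uv}^j\Big\rangle\,,
\]
and the last term is $O(\sqrt\eps)$ by part (ii). By Cauchy-Schwarz, each term with $j\ge1$ is therefore at least $-\alpha_{j-1}\alpha_j/\sqrt d-O(\eps^{1/4})$. Writing $\tau=2/\sqrt d$, we conclude that
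\begin{equation}\label{eq:form}
\rho\le\frac{R(\alpha)}{2\sqrt d}+O(\eps^{1/4})\,,\qquad\text{where}\qquad R(\alpha)=\tau\alpha_0^2+2\sum_{j=1}^{m-1}\alpha_{j-1}\alpha_j\,.
\end{equation}

It remains to bound $R$ on the unit sphere. Since $d\ge5$ we have $\tau<1$. Let
\[
s=\frac{\tau}{1-\tau}=\frac2{\sqrt d-2}\,,\qquad\theta=\frac{\pi}{m+1+s}\,,\qquad\psi_j=\sin\big((j+1+s)\theta\big)\,.
\]
Then $\psi_{j-1}+\psi_{j+1}=2\psi_j\cos\theta$, with $\psi_j>0$ for $-1\le j<m$ and $\psi_m=0$. Comparing coefficients gives the identity
\[
2\cos\theta\sum_{j=0}^{m-1}\alpha_j^2-R(\alpha)=\Big(\frac{\psi_{-1}}{\psi_0}-\tau\Big)\alpha_0^2+\sum_{j=1}^{m-1}\psi_{j-1}\psi_j\Big(\frac{\alpha_j}{\psi_j}-\frac{\alpha_{j-1}}{\psi_{j-1}}\Big)^2 .
\]
The sine is strictly concave on $[0,\pi]$, so $\psi_{-1}/\psi_0>s/(1+s)=\tau$, and the right-hand side is positive definite. Hence the maximum of $R$ on the unit sphere, which depends only on $d$ and $m$, is strictly less than $2\cos\theta$. If $\eps$ is small enough, \eqref{eq:form} gives $\rho<\cos\theta/\sqrt d$. That is, $\chiv(G)>\kappa_d(m+s)$, and Theorem~\ref{thm:main}(b) is proved. \qed

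\medskip
The appearance of the same cosine in both bounds has a simple explanation. Apart from its action on the fiber means, averaging over parents in $G$ behaves like $1/\sqrt d$ times a shift on $m$ coordinates. The numerical radius of that shift is $\cos\frac{\pi}{m+1}$ (see~\cite{HH}). The shift terminates because words differing only in their last letter have identical parents. This same feature creates the $4$-cycles and forces large in-degrees, so examples that are regular, or that have girth $2m\ge6$, would seem to need a different mechanism. We also leave open the sharpness of Theorem~\ref{thm:main}(a) for $2\le d\le4$, and whether its bound on $\vartheta$ holds under the odd girth hypothesis alone.

\appendix

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

Let $N\to\infty$ with $Y$, $r$ and $\eps$ fixed. Take $M_0=\lceil64/\eps^2\rceil N^r$ independent random relabelings $\iota_i$, with letters $\xi_i(w)$. Apply Lemma~\ref{lem:sample} with $K=N^r$ to each pair $y,y'$. With high probability, property (a) then holds with error $\eps/2$. We will show that with probability at least $1/2$, the remaining requirements can be met by deleting $O(N^{r-1})$ of the maps. This changes each average in (a) by $O(1/N)$, and leaves at least $N^r/\eps$ maps.

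A relabeling is isometric whenever its letters are all distinct. So the expected number of maps that are not isometric is $O(M_0/N)=O(N^{r-1})$. For isometric maps, (b) holds when $q=1$.

Now fix $2\le q\le r$, distinct indices $i_1,\ldots,i_q$ and words $y_t,y_t'$. Let $h=\max_t\delta(y_t,y_t')$. If (b) fails, there are integers $b_t\ge0$ with $\sum_tb_t<h$ such that
\[
\xi_{i_t}(y_t'|_j)=\xi_{i_{t+1}}(y_{t+1}|_j)\qquad\text{for all $t$ and all $1\le j\le r-b_t$}\,.
\]
View these $\sum_t(r-b_t)$ equations as the edges of a multigraph whose vertices are independent uniform letters. Different values of $j$ involve disjoint sets of letters. For a fixed $j$, a letter of $\iota_{i_t}$ can occur only in equations $t-1$ and $t$, and it occurs in both only if $y_t|_j=y_t'|_j$. A cycle must therefore use all $q$ equations, and it requires $y_t|_j=y_t'|_j$ for every $t$. This means $j\le r-h$.

Removing at most $r-h$ equations thus leaves a forest. Its number of edges is at least
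\[
\sum_t(r-b_t)-(r-h)\ge(q-1)r+1\,,
\]
so the equations hold with probability at most $N^{-(q-1)r-1}$. There are $O(N^{qr})$ choices of indices, and $O(1)$ choices of the words and the $b_t$. Hence the expected number of violations of (b) is $O(N^{r-1})$.

By Markov's inequality, with probability at least $1/2$ the total number of violations and non-isometric maps is $O(N^{r-1})$. We delete every non-isometric map, and one map from each violation. \qed

\section{Proof of Theorem~\ref{thm:degree}}

We use tokens as in the proof of Theorem~\ref{thm:main}(a), but now they spread in all directions. Let $n_0=1$ and $n_j=\Delta(\Delta-1)^{j-1}$ for $j\ge1$. For $0\le j<m$ we define sets $S_j(v)$ of size $n_j$, and write $S_{\le j}(v)$ for the union of $S_0(v),\ldots,S_j(v)$. The set $S_0(v)$ is a single new token. The set $S_{j+1}(v)$ is the union of the sets $S_j(u)\setminus S_{\le j}(v)$ over the neighbors $u$ of $v$, padded with new tokens to size $n_{j+1}$. We must check that this union is never too large.

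A token created in $S_\ell(b)$ spreads by breadth-first search, so it lies in $S_j(v)$ exactly when $v$ is at distance $j-\ell$ from $b$. Adjacent vertices cannot be at the same distance less than $m$ from $b$, since that would give an odd closed walk shorter than $2m$. So for an edge $uv$, the sets $S_i(u)$ and $S_j(v)$ are disjoint unless $|i-j|=1$.

We claim that for every edge $uv$, in either order,
\[
|S_j(u)\setminus S_{\le j}(v)|=(\Delta-1)^j\,.
\]
This is clear for $j=0$. For $j\ge1$ we have
\[
S_j(u)\cap S_{\le j}(v)=S_j(u)\cap S_{j-1}(v)=S_{j-1}(v)\setminus S_{\le j-1}(u)\,.
\]
By induction this set has $(\Delta-1)^{j-1}$ elements, which leaves $n_j-(\Delta-1)^{j-1}=(\Delta-1)^j$ as claimed. In particular at most $\Delta(\Delta-1)^j=n_{j+1}$ tokens are forced into $S_{j+1}(v)$, so the construction can continue. It also follows that $|S_j(u)\cap S_{j+1}(v)|=(\Delta-1)^j$.

For a unit vector $c=(c_0,\ldots,c_{m-1})$, let $x_v$ take the value $(-1)^jc_j/\sqrt{n_j}$ on $S_j(v)$, and $0$ on all other tokens. Then $\|x_v\|=1$, and on every edge
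\[
\ip{x_u}{x_v}=-2\sum_{j=0}^{m-2}\frac{(\Delta-1)^j}{\sqrt{n_jn_{j+1}}}\,c_jc_{j+1}=-\frac{c^{\mathsf T}Jc}{\Delta}\,.
\]
Here $J$ is the symmetric tridiagonal $m\times m$ matrix with zero diagonal and off-diagonal entries $\sqrt\Delta,\sqrt{\Delta-1},\ldots,\sqrt{\Delta-1}$. Its characteristic polynomial is $p_m$. Taking $c$ to be its top eigenvector gives inner product exactly $-\lambda_m/\Delta$ on every edge, which proves~\eqref{eq:bkm}. \qed

\end{document}
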